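\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{topsep=1mm,noitemsep}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algtext*{EndIf}
\algtext*{EndFor}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of the claim.}}{\hfill$\diamond$\end{trivlist}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\lift}{\operatorname{lift}}

\begin{document}

\title{On the complexity of binary polynomial optimization:\\ only the $\beta$-blocks matter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a decomposition theorem for Binary Polynomial Optimization (BPO) that holds for every hypergraph.
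Grouping together the edges that lie on a common $\beta$-cycle partitions the edge set into classes, which we call $\beta$-blocks.
Our main result is a strongly polynomial-time reduction from BPO to instances that contain the edges of a single $\beta$-block, with their original profits.
Thus the complexity of BPO is determined by the $\beta$-blocks, even though they may overlap in arbitrarily many nodes.
The tractability of $\beta$-acyclic instances, shown by Del Pia and Di Gregorio, is the case in which every $\beta$-block is a single edge.
The reduction works with any algorithm for the individual $\beta$-blocks, so it combines tractable classes that have so far been treated by unrelated methods.
For example, BPO can be solved in strongly polynomial time whenever no edge of negative profit lies on a $\beta$-cycle.
This class contains both the $\beta$-acyclic instances and the classical instances solved by a minimum cut.
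\end{abstract}

\section{Introduction}

\emph{Binary polynomial optimization} is the task of maximizing a polynomial over the vertices of the unit cube.
It contains Max-Cut and many other models of discrete optimization (see \cite{BH02}).
As in \cite{DK17,DD23}, we record the monomials in a \emph{hypergraph} $G=(V,E)$, whose edges are non-empty sets of nodes; loops and parallel edges are allowed.
Given \emph{profits} $p\in\mathbb Z^{V\cup E}$, the problem is
\begin{equation}\label{pb}\tag{BPO}
\max\Big\{\sum_{v\in V}p_vx_v+\sum_{e\in E}p_e\prod_{v\in e}x_v \;:\; x\in\{0,1\}^V\Big\}.
\end{equation}
An edge is \emph{positive} or \emph{negative} according to the sign of its profit.
Throughout, $n:=|V|$, $m:=|E|\ge1$, and $P:=\sum_{t\in V\cup E}|p_t|$.

The known polynomial-time algorithms for \eqref{pb} are of two kinds.
Those of the first kind restrict only the hypergraph.
They apply when (i) its co-occurrence graph or incidence graph has bounded treewidth \cite{CHJ90,CDD}, or (ii) it is $\beta$-acyclic \cite{DD23} (see also \cite{BCM15}), or (iii) its nodes can be eliminated in small groups \cite{Lan23,DKbeyond,Bor26}.
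Those of the second kind restrict the profits.
They apply when (iv) the objective is supermodular \cite{Sch03}, as happens if no edge is negative \cite{Rhy70}, or (v) the signs are balanced, so that the standard linearization is exact \cite{Cra93}.

For quadratic objectives all these classes can be mixed freely.
The hypergraph is then a graph, and the problem can be solved one block at a time, by folding each leaf block into the profit of its cut node.
In particular, an edge that lies on no cycle never makes the problem harder.

For hypergraphs, Del Pia and Di Gregorio \cite{DD23} identified the right notion of cycle: \eqref{pb} is tractable without $\beta$-cycles, and NP-hard on the next larger class of acyclic hypergraphs.
When $\beta$-cycles are present, their algorithm removes \emph{nest points}, that is, nodes whose edges form a chain under inclusion, and it stops when none is left.
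This leaves open what the remaining edges cost.
Can an edge that lies on no $\beta$-cycle make the problem hard? Can two groups of edges with no $\beta$-cycle in common be easy separately and hard together?
We show that the answer to both questions is no.

\subsection{A strongly polynomial-time reduction to the $\beta$-blocks}

A \emph{$\beta$-cycle} is a cyclic sequence $v_1,e_1,\dots,v_q,e_q$, with $q\ge3$, of distinct nodes and distinct edges, in which every node lies in the two edges next to it and in no other edge of the sequence \cite{Fag83}.
Let $\sim$ be the smallest equivalence relation on $E$ such that $e\sim f$ whenever $e$ and $f$ lie on a common $\beta$-cycle.
We call its classes the \emph{$\beta$-blocks} of $G$.
In a simple graph they are the usual blocks, and $G$ is $\beta$-acyclic exactly when every $\beta$-block is a single edge.

A \emph{block problem} is a problem of the form
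\begin{equation}\label{block}
\max\Big\{\sum_{v\in V}r_vx_v+\sum_{e\in B}p_e\prod_{v\in e}x_v \;:\; x\in\{0,1\}^V\Big\},
\end{equation}
where $B$ is a $\beta$-block and $r\in\mathbb Z^V$.
The edge profits in \eqref{block} are the original ones; only the node profits change.
Our main result is the following.

\begin{theorem}\label{main}
There is an algorithm that finds an optimal solution to any instance of \eqref{pb} by solving at most $(n+1)(nm+1)$ block problems, with $|r_v|\le 3P+1$ for all $v\in V$.
Apart from this, it performs $O(n^2m^2(n+m))$ elementary operations, and the profits and objective values that it computes are integers of absolute value $O(nP)$.
\end{theorem}

Conversely, a block problem is an instance of \eqref{pb} on $G$ with profit zero on $E\setminus B$.
Hence optimizing over $G$ and optimizing over each of its $\beta$-blocks are equivalent tasks, up to strongly polynomial reductions.

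The argument for graphs does not carry over.
Two $\beta$-blocks can share any number of nodes, an edge of one can contain the whole of another, and $G$ need not have a nest point.
Our proof has two parts.
In Section~\ref{sec:order} we show that every hypergraph has a node ordering in which each chordless walk that stays below its two ends remains in one $\beta$-block.
In Section~\ref{sec:alg} we use this ordering to replace all the edges outside one $\beta$-block by linear terms, without changing the optimal value.
The linear terms are computed from the optimal values of smaller instances, and we show that at most $nm$ such instances arise.

Both parts build on ideas from the $\beta$-acyclic case.
Our ordering extends the nest point ordering (see \cite{Dur12}), and we construct it in the spirit of the convexity arguments of Farber and Jamison \cite{FJ86}.
Indexing subproblems by one node and one edge is an idea of Capelli \cite{Cap17}.
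Earlier decomposition theorems for \eqref{pb} glue two hypergraphs along a common part that is complete or nested \cite{DK18,DKpb}, and Boros \cite{Bor26} eliminates small sets of variables whose removal creates few monomials.
We need no assumption of either type.
The blocks and hinges of database theory \cite{MU84,JCG94} are a different notion.
They measure the failure of $\alpha$-acyclicity, which is achieved by adding the single edge $V$, and so they cannot govern \eqref{pb}.

\subsection{New tractable classes}

Any algorithm that allows arbitrary node profits can be used in Theorem~\ref{main}, and different $\beta$-blocks can use different algorithms.
We record one consequence, which is proved in Section~\ref{sec:classes}.

\begin{theorem}\label{classes}
Fix $k\ge1$. There is a strongly polynomial-time algorithm for the instances of \eqref{pb} in which every $\beta$-block $B$ satisfies at least one of the following conditions:
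\begin{enumerate}[label=\textup{(\alph*)}]
\item the incidence graph of $(V,B)$ has treewidth at most $k$;
\item the function $\sum_{e\in B}p_e\prod_{v\in e}x_v$ is supermodular on $\{0,1\}^V$;
\item every $\beta$-cycle in $B$ has an even number of negative edges, and no negative edge of $B$ shares two nodes with a positive edge of $B$.
\end{enumerate}
In particular, this holds for all instances in which no negative edge lies on a $\beta$-cycle.
\end{theorem}

To the best of our knowledge, even the last statement is new.
It applies, for instance, when the monomials are connected regions of a graph.
A \emph{bridge path} of a graph is a path all of whose edges are bridges and all of whose inner vertices have degree two.

\begin{corollary}\label{connected}
Let $\Gamma$ be a connected graph on $V$.
If every edge of $G$ induces a connected subgraph of $\Gamma$, and every negative edge is the vertex set of a bridge path of $\Gamma$, then \eqref{pb} can be solved in strongly polynomial time.
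\end{corollary}

Thus a quadratic objective on a tree, with arbitrary signs, remains tractable when arbitrary subtrees receive positive profits.
The degree condition cannot be dropped, because the three-vertex paths of a star encode every quadratic instance once the center is fixed to one.

A second application is the lifted multicut problem on a tree $T$, which is NP-hard in general and tractable on paths \cite{LA21}.
It is the case of \eqref{pb} whose nodes are the edges of $T$ and whose monomials are paths of $T$.
Taking for $\Gamma$ the line graph of $T$, we see that it is tractable on every tree, provided that the inner vertices of each path of negative profit have degree two.

\begin{example}\rm
Take nodes $u,a_1,b_1,\dots,a_t,b_t$, with $t\ge3$.
Give profit $-1$ to the edges $\{a_i,b_i\}$, and profit $1$ to the edges $\{u,a_i,a_j\}$ and $\{u,a_i,b_i,a_j,b_j\}$ for $i<j$.
Corollary~\ref{connected} applies, with the tree whose edges are $ua_i$ and $a_ib_i$.
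There is no nest point.
With arbitrary profits, these hypergraphs encode all quadratic instances, so no criterion of the first kind covers them unless P${}={}$NP.
The mixed second difference of the objective in $x_{a_i},x_{b_i}$ equals $-1$ when $x_u=0$, and $t-2$ when all other variables are one.
So the objective is not supermodular, even after complementing variables.
Finally, a negative and a positive edge share two nodes, so the signs are not balanced.
\hfill$\diamond$
\end{example}

Two questions remain open.
We do not know whether the second requirement in (c) can be dropped; by Theorem~\ref{main}, it suffices to decide this for a single $\beta$-block.
We also do not know whether Theorem~\ref{main} has a counterpart for extended formulations of the multilinear polytope.

\section{An ordering of the nodes}\label{sec:order}

A \emph{walk} is a sequence $a_0,g_1,a_1,\dots,g_t,a_t$ of nodes and edges with $a_{i-1},a_i\in g_i$.
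It is \emph{chordless} if its nodes are distinct and each $g_i$ contains no node of the walk other than $a_{i-1}$ and $a_i$.
Among the walks between two sets that use only prescribed nodes and edges, a shortest one is chordless and has only one node in each of the two sets.

For $H\subseteq V$, let $G_H$ be obtained from $G$ by adding $H$ as a new edge, with $G_\emptyset:=G$.
The term $\beta$-block always refers to $G$, so the new edge belongs to none.
We say that $H$ is \emph{closed} if no $\beta$-cycle of $G_H$ contains edges from two different $\beta$-blocks.
The empty set is closed.

\begin{theorem}\label{order}
In $O(n^2m^3)$ operations one can compute the $\beta$-blocks of $G$, and a total order on $V$ such that $\{u\in V:u\ge v\}$ is closed for every $v\in V$.
\end{theorem}

We build the order from the top, by adding one node at a time to a closed set.
The first step is to show that two edges from different $\beta$-blocks are separated by their intersection.

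\begin{lemma}\label{cut}
Let $H$ be closed, let $e,f\in E$ with $e\not\sim f$, and suppose that $X:=e\cap f\not\subseteq H$.
Then $G_H$ has no walk from $e\setminus f$ to $f\setminus e$ that uses no node of $X$ and no edge containing $X$.
\end{lemma}

\begin{proof}
We start with a weaker fact.
\begin{itemize}
\item[($*$)] If $g,g'\in E$, $g\not\sim g'$ and $a\in g\cap g'$, then $G_H$ has no walk from $g\setminus g'$ to $g'\setminus g$ that uses no node of $g\cap g'$ and no edge containing $a$.
\end{itemize}
Indeed, a shortest such walk would form a $\beta$-cycle of $G_H$ together with $g'$, $a$ and $g$.

Suppose that the lemma fails, and let $a_0,g_1,\dots,g_t,a_t$ be a shortest walk of the forbidden type, so $t\ge1$.
Set $g_0:=e$ and $g_{t+1}:=f$.
Each $a_i$ lies in $g_i$ and $g_{i+1}$, and in no other $g_j$.

Suppose that $g_i,g_{i+1}\in E$ and $g_i\not\sim g_{i+1}$ for some $0\le i\le t$.
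At least one of these two edges belongs to the walk, so there is a node $s\in X\setminus(g_i\cap g_{i+1})$.
Delete $g_i,a_i,g_{i+1}$ from the cyclic sequence $s,g_0,a_0,\dots,a_t,g_{t+1}$.
What remains is a walk between $g_i\setminus g_{i+1}$ and $g_{i+1}\setminus g_i$ that uses no node of $g_i\cap g_{i+1}$ and no edge containing $a_i$.
This contradicts ($*$).

Since $e\not\sim f$, it follows that some $g_r$ is the new edge $H$, that $g_i\sim e$ for $i<r$, and that $g_j\sim f$ for $j>r$.
Pick $a\in X\setminus H$.
Let $i<r$ be largest with $a\in g_i$, and let $j>r$ be smallest with $a\in g_j$.
Then $a,g_i,a_i,\dots,a_{j-1},g_j$ is a $\beta$-cycle of $G_H$ with $g_i\not\sim g_j$, a contradiction.
\end{proof}

Fix a closed set $H$.
A \emph{gate} is an ordered pair $(e,f)$ of edges of $G$ with $e\not\sim f$ whose \emph{core} $X:=e\cap f$ is not contained in $H$.
Its \emph{near side} is the set of nodes reachable from $e\setminus f$ by walks of $G$ that use no node of $X$ and no edge containing $X$.
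Its \emph{far side} is defined in the same way from $f\setminus e$.
By Lemma~\ref{cut} the two sides are disjoint.
They cannot both meet $H$, since the new edge $H$ would then join them.

The gate is \emph{active} if its near side meets $H$.
An edge is \emph{beyond} the gate if it is contained in the union of the core and the far side.
We use three properties.
\begin{enumerate}[label=(G\arabic*)]
\item The edge $f$ is beyond $(e,f)$. So is every edge that meets the far side and does not contain $X$.
\item If $g$ is beyond an active gate with core $X$, then $g\cap H\subseteq X$.
\item Let $a_0,g_1,a_1,\dots,a_{t-1},g_t$ be a sequence of nodes and edges of $G$. Suppose that $a_0\in H$ lies only in $g_1$, and that each other $a_j$ is outside $H$ and lies exactly in $g_j$ and $g_{j+1}$. If $g_i\not\sim g_{i+1}$, then $(g_i,g_{i+1})$ is an active gate and $g_t$ is beyond it.
\end{enumerate}
The first two are immediate.
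For (G3), the core contains $a_i$ and no other $a_j$, and it is contained in no $g_j$ other than $g_i$ and $g_{i+1}$.
Hence $a_0,\dots,a_{i-1}$ are on the near side and $a_{i+1},\dots,a_{t-1}$ are on the far side, and (G1) applies to $g_t$.

\begin{lemma}\label{free}
If $H\ne V$ is closed, then some node of $V\setminus H$ is on the far side of no active gate.
\end{lemma}

\begin{proof}
Call a set $Y\subseteq V\setminus H$ \emph{stable} if $X\setminus H\subseteq Y$ for the core $X$ of every active gate whose far side meets $Y$.
The set $V\setminus H$ is stable.
Let $Y$ be a minimal non-empty stable set, and call a gate \emph{relevant} if it is active and its far side meets $Y$.
It suffices to show that no gate is relevant, so we assume that one is.

An edge \emph{splits} $Y$ if it meets $Y$ and does not contain it.
If $(e,f)$ is relevant, then $e$ splits $Y$, because it contains the non-empty set $X\setminus H\subseteq Y$ and is disjoint from the far side.

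\begin{claim}\label{c1}
Every edge $g$ that splits $Y$ is beyond some relevant gate.
\end{claim}
\begin{cpf}
By minimality, $Y\cap g$ is not stable.
So some active gate has a far side that meets $Y\cap g$ and a core $X$ with $X\setminus H\not\subseteq Y\cap g$.
This gate is relevant, so $X\setminus H\subseteq Y$.
Therefore $X\not\subseteq g$, and (G1) applies.
\end{cpf}

Let $Z$ be inclusion-wise maximal among the sets $g\cap H$, where $g$ splits $Y$.
Call a relevant gate \emph{tight} if its core contains $Z$.
Tight gates exist by Claim~\ref{c1} and (G2).
Every tight gate $(e,f)$ satisfies
\begin{equation}\label{trace}
e\cap H=f\cap H=Z,
\end{equation}
where the maximality of $Z$ gives $e\cap H=Z$, and then (G1) and (G2) give $f\cap H=Z$.

Fix a tight gate $(e,f)$, with core $X$.
Since it is active, there is a walk $a_0,g_1,\dots,g_{t-1},a_{t-1}$ on its near side from $H$ to $e\setminus f$, with no edge containing $X$, whose only node in $H$ is $h:=a_0$.
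We have $h\notin X$, and so $h\notin Z$.
Set $g_t:=e$.

Call a walk of $G$ \emph{light} if it starts at $h$, its other nodes are outside $H$, and none of its edges contains $Z$.
Let $N$ be the set of nodes outside $H$ at which some light walk ends.

\begin{claim}\label{c2}
$N$ meets $Y$.
\end{claim}
\begin{cpf}
The edges $g_1,\dots,g_t$ are disjoint from the far side of $(e,f)$, so none of them contains $Y$.
Let $g_s$ be the first one that meets $Y$; it exists because $e$ meets $Y$.
By Claim~\ref{c1}, $g_s$ is beyond a relevant gate $(e',f')$, with core $X'\subseteq H\cup Y$.

Suppose that $g_i$ is beyond this gate, where $1<i\le s$.
The edge $g_{i-1}$ is disjoint from $Y$, so it does not contain $X'$.
For the same reason $a_{i-1}\notin H\cup Y$, so $a_{i-1}$ is on the far side.
By (G1), $g_{i-1}$ is beyond the gate too.

It follows that $g_i\cap H\subseteq X'\subseteq e'$ for all $i\le s$, and in particular $h\in e'$.
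If one of $g_1,\dots,g_s$ contained $Z$, then $e'$ would contain $Z\cup\{h\}$, against the maximality of $Z$.
Hence $g_s\cap Y\subseteq N$.
\end{cpf}

\begin{claim}\label{c3}
The core of every tight gate is disjoint from $N$.
\end{claim}
\begin{cpf}
Suppose that $(e',f')$ is tight and $y\in e'\cap f'\cap N$.
Take a shortest light walk from $h$ to $y$, and let $d$ be its first edge.
Let $g$ be either $e'$ or $f'$.
By \eqref{trace}, $h\notin g$.
Stop the walk at its first node in $g$, and append $g$.
The resulting sequence is of the type in (G3).

Suppose that two of its consecutive edges lie in different $\beta$-blocks.
By (G3) and (G2), the first of the two contains $g\cap H=Z$.
This is impossible, as that edge belongs to a light walk.
Hence $d\sim g$.
We conclude that $e'\sim d\sim f'$, a contradiction.
\end{cpf}

We now show that $Y\setminus N$ is stable.
Let $(e',f')$ be an active gate, with core $X'$, whose far side contains a node $v\in Y\setminus N$.
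It is relevant, so $X'\setminus H\subseteq Y$.
Suppose that there is a node $y\in X'\cap N$.
There is a walk from $y$ to $v$ that starts with $f'$ and continues on the far side, and whose edges are all beyond the gate.
Its nodes are outside $H$.
Since $y\in N$ and $v\notin N$, one of its edges contains $Z$.
By (G2) the gate is tight, which contradicts Claim~\ref{c3}.
So $X'\setminus H\subseteq Y\setminus N$.

Thus $Y\setminus N$ is stable.
It contains the non-empty set $X\setminus H$ by Claim~\ref{c3}, and it differs from $Y$ by Claim~\ref{c2}.
This contradicts the minimality of $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{order}]
Let $H\ne V$ be closed, and let $v$ be given by Lemma~\ref{free}.
We show that $H\cup\{v\}$ is closed.
Otherwise, some $\beta$-cycle of $G_{H\cup\{v\}}$ has edges in two $\beta$-blocks, and it must use the new edge.
The rest of it is a chordless walk $a_0,g_1,\dots,g_t,a_t$ of $G$ that meets $H\cup\{v\}$ exactly in its ends, and $g_i\not\sim g_{i+1}$ for some $i$.
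The ends are not both in $H$, since $H$ is closed, so we may assume that $a_0\in H$ and $a_t=v$.
By (G3), $g_t$ is beyond the active gate $(g_i,g_{i+1})$.
As $v\in g_t\setminus g_i$, the node $v$ is on its far side, a contradiction.

Starting from $H=\emptyset$, we add nodes in this way and list them in decreasing order.
Each of the $n$ steps examines at most $m^2$ gates, each by a graph search that takes $O(nm)$ operations.

It remains to compute the $\beta$-blocks.
Two edges $e,f$ and a node $a\in e\cap f$ appear consecutively as $e,a,f$ on a $\beta$-cycle if and only if some walk from $e\setminus f$ to $f\setminus e$ uses no node of $e\cap f$ and no edge containing $a$.
The pairs $e,f$ that pass this test for some $a$ generate $\sim$, so $O(nm^2)$ searches suffice.
\end{proof}

From now on $V$ is ordered as in Theorem~\ref{order}.
The algorithm relies on the order only through the next lemma.

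\begin{lemma}\label{valley}
Let $g_1,\dots,g_t$ be edges, with $t\ge2$, and let $w,u$ be nodes.
Suppose that $w$ lies in $g_1$ and in no other $g_i$, that $u$ lies in $g_t$ and in no other $g_i$, and that every two consecutive edges share a node smaller than both $w$ and $u$.
Then $g_1\sim g_t$.
\end{lemma}

\begin{proof}
Pass to a shortest subsequence from $g_1$ to $g_t$ with the same properties, and choose $a_i\in g_i\cap g_{i+1}$ smaller than $w$ and $u$.
By minimality, $a_i$ lies in no other edge of the subsequence.
Let $H$ be the closed set of nodes that are at least $\min\{w,u\}$.
Then $w,g_1,a_1,\dots,a_{t-1},g_t,u,H$ is a $\beta$-cycle of $G_H$.
\end{proof}

If $G$ is $\beta$-acyclic, the case $t=2$ says that each node is a nest point once all smaller nodes have been removed.
So in that case our order is a nest point ordering.

\section{A strongly polynomial-time reduction to the $\beta$-blocks}\label{sec:alg}

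We first explain the idea.
Choose a $\beta$-block $B$, and suppose that we simply delete all other edges.
The resulting error should be repaired through the node profits.

Let $w$ be the largest node set to zero.
The edges through $w$ vanish, and the nodes below $w$ fall into connected components.
We call the union of the components that meet a deleted edge through $w$ the shadow of $w$.
Since the shadow is now cut off from everything else, the error made there is a single number, namely the difference of two optimal values.
We can refund this number in the profit of $w$.
Lemma~\ref{valley} will show that the same refund remains correct when larger nodes are also set to zero, unless $w$ is in the shadow of one of them, in which case it does not matter.

\subsection{Description of the algorithm}

It is convenient to describe a binary vector by its set $S$ of zeros.
A \emph{subproblem} is a pair $K=(U,F)$ with $U\subseteq V$ and $F\subseteq E$.
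For $S\subseteq U$ and weights $d$ on $U\cup F$, let
\[
\gain_K(S,d):=\sum_{v\in S}d_v+\sum_{e\in F:\,e\cap S\ne\emptyset}d_e,
\qquad \opt(K,d):=\max_{S\subseteq U}\gain_K(S,d).
\]
Set $c:=-p$.
The objective value of the vector with zero set $S$ is that of the all-ones vector plus $\gain_{(V,E)}(S,c)$.
So we must find a set that attains $\opt((V,E),c)$.

A \emph{component} of $K$ consists of a maximal set of nodes connected by walks with nodes in $U$ and edges in $F$, together with the edges of $F$ that meet it.
Gains add up over components.
An edge \emph{meets} a subproblem if it contains one of its nodes.
For $w\in U$, let
\[
K^w:=\big(\{u\in U:u<w\},\ \{e\in F:w\notin e\}\big).
\]
A \emph{target} is a set $B\subseteq E$ that is either a $\beta$-block or empty.
Given $K$ and $B$, the \emph{shadow} $D_w$ is the union of the components of $K^w$ that meet an edge of $F\setminus B$ containing $w$.
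We denote its node set by $U_w$.

The algorithm calls itself on the components of the shadows.
To keep the number of calls small, the targets must be chosen with care.
Order the edges so that $e<f$ whenever the largest node of their symmetric difference is in $f$, breaking ties among parallel edges arbitrarily.
Let $g$ be an edge that does not contain $v$ and contains a node smaller than $v$.
We denote by $K(v,g)$ the component with edge $g$ of
\[
\big(\{u\in V:u<v\},\ \{e\in E:e\le g,\ v\notin e\}\big).
\]
Let $L(v,g)$ be the set of edges $e<g$ that contain $v$ and meet $K(v,g)$.

\begin{lemma}\label{oneblock}
All edges of $L(v,g)$ lie in the same $\beta$-block.
\end{lemma}

\begin{proof}
Write $K(v,g)=(U,F)$, and let $e_1,e_2\in L(v,g)$.
If $e_1\cap e_2\cap U=\emptyset$, take a shortest walk from $e_1$ to $e_2$ with nodes in $U$ and edges in $F$.
It forms a $\beta$-cycle with $e_2$, $v$ and $e_1$.

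So let $a\in e_1\cap e_2\cap U$, and let $T_i:=\{u\in e_i:u>v\}$.
If neither of $T_1,T_2$ contains the other, Lemma~\ref{valley} applies to the sequence $e_1,e_2$.
Otherwise, say $T_1\subseteq T_2$.
Since $e_2<g$ and $v\in e_2\setminus g$, there is a node $u>v$ in $g\setminus e_2$, and $u\notin e_1$.
As $K(v,g)$ is connected, there are $g_1,\dots,g_t\in F$ such that $a\in g_1$, consecutive edges share a node of $U$, and $g_t$ is the only one that contains $u$.
For $i=1,2$, Lemma~\ref{valley} applies to $e_i,g_1,\dots,g_t$ with the nodes $v$ and $u$.
Hence $e_1\sim g_t\sim e_2$.
\end{proof}

Let $B(v,g)$ be the $\beta$-block that contains $L(v,g)$, and let $B(v,g):=\emptyset$ if $L(v,g)$ is empty.
With this choice of targets, the recursion stays within the subproblems $K(v,g)$.

\begin{lemma}\label{canonical}
Suppose that either $K=(V,E)$ and $B$ is any target, or $K=K(v,g)$ and $B=B(v,g)$.
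If $C$ is a component of a shadow $D_w$ and $g'$ is the largest edge of $C$, then $C=K(w,g')$.
\end{lemma}

\begin{proof}
The first case is immediate.
In the second, write $K=(U,F)$.
Let $f\le g$ be an edge that meets $C$ and does not contain $w$.
We claim that $v\notin f$.

Otherwise $f\in L(v,g)\subseteq B$.
By the definition of a shadow, $C$ meets an edge $e\in F\setminus B$ with $w\in e$, and $v\notin e$ because $e\in F$.
Join $e$ to $f$ by a sequence of edges of $C$, so that consecutive edges share a node of $C$.
The edges of $C$ contain neither $w$ nor $v$, and its nodes are smaller than both.
Lemma~\ref{valley} gives $e\sim f$, which contradicts $e\notin B$.

So $v\notin f$.
Then $f\in F$, and all nodes of $f$ below $w$ are in $U$.
Hence $f$ is an edge of $C$, and these nodes belong to $C$.
This shows that $C$ is a component of $(\{u\in V:u<w\},\{f\le g:w\notin f\})$.
It remains one when the edges larger than $g'$ are discarded.
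\end{proof}

We can now state the algorithm.
It is started with $K=(V,E)$ and any target.
The result of each recursive call is stored under the pair $(w,g')$, and is looked up if this pair occurs again.
This is legitimate by Lemma~\ref{canonical}.
In the last line, we set $\lift(\emptyset):=\emptyset$, and for a non-empty set $T$ with largest node $u$,
\[
\lift(T):=\{u\}\cup S_u\cup\lift\big(T\setminus(\{u\}\cup U_u)\big).
\]

\begin{algorithm}[ht]
\caption{\texttt{Blocks}$(K,B)$, where $K=(U,F)$}
\begin{algorithmic}[1]
\State Set $\tilde c_e:=c_e$ for $e\in F\cap B$, and $\tilde c_e:=0$ for $e\in F\setminus B$.
\For{$w\in U$, in increasing order}
  \State Compute the shadow $D_w$, and set $S_w:=\emptyset$.
  \For{each component $C$ of $D_w$}
    \If{$C$ has no edge} add its only node $u$ to $S_w$ when $c_u>0$.
    \Else{} add \texttt{Blocks}$(C,B(w,g'))$ to $S_w$, where $g'$ is the largest edge of $C$.
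    \EndIf
  \EndFor
  \State\label{l:weight} Set $\displaystyle \tilde c_w:=c_w+\sum_{e\in F\setminus B:\,w\in e}c_e+\gain_{D_w}(S_w,c)-\opt(D_w,\tilde c)$.
\EndFor
\State\label{l:final} Find a set $T$ that attains $\opt(K,\tilde c)$.
\State \Return $\lift(T)$.
\end{algorithmic}
\end{algorithm}

Line~\ref{l:weight} is well defined, because all nodes of $D_w$ are smaller than $w$.
The maximizations with weights $\tilde c$ in lines~\ref{l:weight} and~\ref{l:final} involve only edges of $B$.
We check in Section~\ref{sec:time} that they are block problems.

\subsection{Example of the execution of the algorithm}

Consider the objective
\[
2x_1+x_2-3x_3-3x_4-4x_1x_2+3x_1x_2x_3+3x_1x_2x_4+2x_3x_4 .
\]
Its hypergraph has no nest point.
The edge $\{1,2\}$ is a $\beta$-block, and the other three edges form a second one, which we take as the target $B$.
The order $1<2<3<4$ has the property in Theorem~\ref{order}.

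The only non-empty shadow is $D_2=(\{1\},\emptyset)$, and $S_2=\emptyset$ because $c_1=-2$.
Line~\ref{l:weight} gives
\[
\tilde c_1=-2+4=2,\qquad \tilde c_2=-1+4+0-2=1,\qquad \tilde c_3=\tilde c_4=3 .
\]
The edges of $B$ have weights $-3,-3,-2$, and line~\ref{l:final} finds $T=\{1,2,3,4\}$, with gain $1$.
Lifting keeps the nodes $4$, $3$ and $2$, and replaces the part of $T$ in the shadow of $2$ by $S_2$.
The algorithm returns $\{2,3,4\}$, that is, $x=(1,0,0,0)$.
Its value is $2$, which is the value $1$ of the all-ones vector plus the gain $1$.

\subsection{Correctness of the algorithm}

\begin{proposition}\label{correct}
Every call \texttt{Blocks}$(K,B)$ returns a set that attains $\opt(K,c)$.
Moreover, $|\tilde c_w|\le3P$ for every node $w$ of $K$.
\end{proposition}

\begin{proof}
We use induction on the number of nodes of $K=(U,F)$.
So we may assume that each $S_w$ attains $\opt(D_w,c)$.
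Line~\ref{l:weight} then says that
\begin{equation}\label{refund}
\tilde c_w+\opt(D_w,\tilde c)=c_w+\sum_{e\in F\setminus B:\,w\in e}c_e+\opt(D_w,c).
\end{equation}

Call $J=(W,A)$, with $W\subseteq U$ and $A\subseteq F$, \emph{admissible} if for every $w\in W$:
\begin{enumerate}[label=(A\arabic*)]
\item all edges of $F\setminus B$ that contain $w$ are in $A$;
\item all nodes of $D_w$ are in $W$, and all edges of $D_w$ are in $A$.
\end{enumerate}
Shadows are always taken with respect to $K$.
Clearly $K$ is admissible.
If $J$ is admissible and $u$ is the largest node of $W$, we define
\[
J_1:=(W\setminus\{u\},A),\qquad
J_0:=\big(W\setminus(\{u\}\cup U_u),\ \{e\in A:u\notin e\}\big).
\]

\begin{claim}\label{c4}
$J_1$ and $J_0$ are admissible.
\end{claim}
\begin{cpf}
This is clear for $J_1$, since $u$ is in the shadow of no smaller node.
Let $w$ be a node of $J_0$, so that $w<u$ and $w\notin U_u$.
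No edge of $F\setminus B$ contains both $w$ and $u$, as this would put $w$ in $U_u$.
This proves (A1).

For (A2), let $C$ be a component of $D_w$.
It meets an edge $e\in F\setminus B$ with $w\in e$, and we have just seen that $u\notin e$.
Suppose that some edge of $C$ contains $u$.
Then there is a sequence $e=g_1,g_2,\dots,g_t$, where $g_2,\dots,g_t$ are edges of $C$, consecutive edges share a node of $C$, and only $g_t$ contains $u$.
Only $g_1$ contains $w$, so Lemma~\ref{valley} gives $g_t\sim e$.
Therefore $g_t\in F\setminus B$.
The edges $g_1,\dots,g_{t-1}$ connect $w$ in $K^u$ to a node of $g_t$.
Hence $w\in U_u$, a contradiction.

So no edge of $C$ contains $u$, and all edges of $C$ belong to $J_0$.
Moreover, $e$ and the edges of $C$ connect every node of $C$ to $w$ in $K^u$.
Since $w\notin U_u$, no node of $C$ is in $U_u$.
\end{cpf}

\begin{claim}\label{c5}
Let $J=(W,A)$ be admissible. Then $\opt(J,c)=\opt(J,\tilde c)$.
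Furthermore, for every $T\subseteq W$ we have $\lift(T)\subseteq W$ and $\gain_J(\lift(T),c)\ge\gain_J(T,\tilde c)$.
\end{claim}
\begin{cpf}
We use induction on $|W|$, the case $W=\emptyset$ being trivial.
Let $u$ be the largest node of $W$.
Sets that do not contain $u$ have the same gains in $J$ and in $J_1$, so they are covered by the inductive hypothesis for $J_1$.

Now consider sets $S\subseteq W$ with $u\in S$, and let $W_0$ be the node set of $J_0$.
By (A2), $D_u$ is a union of components of $J^u$.
Hence, for $d=c$ and for $d=\tilde c$,
\begin{equation}\label{split}
\gain_J(S,d)=d_u+\sum_{e\in A:\,u\in e}d_e+\gain_{D_u}(S\cap U_u,d)+\gain_{J_0}(S\cap W_0,d).
\end{equation}
By (A1) and \eqref{refund}, the number
\[
\gamma:=d_u+\sum_{e\in A:\,u\in e}d_e+\opt(D_u,d)
\]
is the same for both choices of $d$.
The two parts of $S$ in \eqref{split} can be chosen independently, so the inductive hypothesis for $J_0$ yields
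\begin{equation}\label{top}
\max_{u\in S\subseteq W}\gain_J(S,c)=\gamma+\opt(J_0,c)=\gamma+\opt(J_0,\tilde c)=\max_{u\in S\subseteq W}\gain_J(S,\tilde c).
\end{equation}
This proves the first statement.
If $u\in T$, then $\lift(T)=\{u\}\cup S_u\cup\lift(T\cap W_0)$, and the last set is contained in $W_0$ by induction.
By \eqref{split},
\[
\gain_J(\lift(T),c)=\gamma+\gain_{J_0}(\lift(T\cap W_0),c)\ge\gamma+\gain_{J_0}(T\cap W_0,\tilde c)\ge\gain_J(T,\tilde c),
\]
which proves the second.
\end{cpf}

Claim~\ref{c5}, with $J=K$, shows that the returned set has gain at least $\opt(K,\tilde c)=\opt(K,c)$.

To bound $\tilde c_w$, consider the admissible subproblem $J=(\{u\in U:u\le w\},F)$.
The left-hand side of \eqref{top} lies in $[-P,P]$.
Adding $w$ to a set changes its gain under $\tilde c$ by $\tilde c_w$ plus some edge weights, whose sum lies in $[-P,P]$.
So the right-hand side of \eqref{top} differs by at most $P$ from $\tilde c_w+\opt(J_1,\tilde c)$.
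Finally, $\opt(J_1,\tilde c)=\opt(J_1,c)\in[0,P]$.
Hence $|\tilde c_w|\le3P$.
\end{proof}

\subsection{Analysis of the running time}\label{sec:time}

\begin{proof}[Proof of Theorem~\ref{main}]
We first check that the maximizations in lines~\ref{l:weight} and~\ref{l:final} are block problems.
Each subproblem $(U',F')$ that occurs there satisfies
\[
F'=\{e\in E: e\cap U'\ne\emptyset,\ e\cap Z=\emptyset\}
\quad\text{for some } Z\subseteq V\setminus U'.
\]
Indeed, this holds for $(V,E)$ with $Z=\emptyset$.
If it holds for $K$ with $Z$, then it holds for every union of components of $K^w$ with $Z\cup\{w\}$.

In \eqref{block}, set $r_v:=-\tilde c_v$ for $v\in U'$, set $r_v:=-(P+1)$ for $v\in Z$, and set $r_v:=P+1$ for all other nodes.
Every optimal solution is then zero on $Z$ and one outside $U'\cup Z$.
On such vectors, the objective equals a constant plus $\gain_{(U',F')}(S,\tilde c)$, where $S$ is the set of zeros in $U'$.
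So one block problem gives the required maximizer.
If $B=\emptyset$, the objective is linear and is maximized directly.
By Proposition~\ref{correct}, $|r_v|\le3P+1$, and all gains are integers of absolute value $O(nP)$.

Besides the initial call, at most one call is executed for each pair $(w,g')$.
So there are at most $nm+1$ calls, and each solves at most $n+1$ block problems.
Within a call, each iteration of the outer loop takes $O(nm)$ operations outside the recursion.
The computation of the target and of the lifting fit in the resulting bound of $O(n^2m)$ per call.
Adding the cost of Theorem~\ref{order} gives $O(n^3m^2+n^2m^3)$ operations in total.
By Proposition~\ref{correct}, the initial call returns the zero set of an optimal solution to \eqref{pb}.
\end{proof}

\section{Tractability of the new classes}\label{sec:classes}

We use the following result on balanced matrices.
A \emph{hole} of a $0,\pm1$ matrix is a minimal square submatrix with exactly two nonzero entries in each row and column.
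The matrix is \emph{balanced} if the entries of each hole sum to a multiple of four.

\begin{theorem}[\cite{CC95}]\label{balanced}
Let $M$ be a balanced $0,\pm1$ matrix, and let $\nu_i$ be the number of negative entries in its $i$-th row.
Then the polytope $\{z:\mathbf 0\le z\le\mathbf 1,\ Mz\ge\mathbf 1-\nu\}$ is integral.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{classes}]
By Theorem~\ref{main}, it suffices to solve each block problem in strongly polynomial time.
Under (a), this is done in \cite[Theorem~1]{CDD}.
Under (b), the objective of \eqref{block} is supermodular for every $r$, and we use submodular function minimization \cite[Chapter~45]{Sch03}.

Under (c), we are in the balanced case of Crama \cite{Cra93}; we include the short verification.
Discard the edges of profit zero, and maximize $\sum_vr_vx_v+\sum_ep_ey_e$ over the points of the unit cube that satisfy
\[
x_v-y_e\ge0\quad(e\text{ positive},\ v\in e),\qquad\qquad
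y_e-\sum_{v\in e}x_v\ge1-|e|\quad(e\text{ negative}).
\]
An integral optimal solution of this linear program solves \eqref{block}, and an optimal vertex can be found in strongly polynomial time \cite{Tar86}.
By Theorem~\ref{balanced}, it is enough to show that the constraint matrix is balanced.

In a hole, each row of a positive edge sums to $0$.
Each row of a negative edge $e$ sums to $-2$, because the column of $y_e$ has only one nonzero entry and cannot be used.
The hole determines a cyclic sequence $v_1,e_1,\dots,v_q,e_q$, with $q\ge2$, of distinct nodes and distinct edges of $B$.
In it, each edge contains its two neighboring nodes, and each negative edge contains no other $v_j$.
We must show that every such sequence has an even number of negative edges.

Take a shortest one with an odd number.
By (c), $q\ge3$ and the sequence is not a $\beta$-cycle.
So some positive edge $e_i$ contains a further node $v_j$.
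Cutting at $e_i$ and $v_j$ gives two shorter sequences of the same type, and each negative edge belongs to exactly one of them.
One of the two has an odd number of negative edges, a contradiction.

We need not be told which condition holds.
We first test (a), using \cite{Bod96}.
If it fails, we solve the linear program, and if the vertex found is fractional, then (b) must hold.
Finally, if no negative edge lies on a $\beta$-cycle, then each $\beta$-block is a single edge or has no negative edge, and so it satisfies (a) or (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{connected}]
By Theorem~\ref{classes}, it suffices to show that the vertex set $e=\{a_1,\dots,a_t\}$ of a bridge path lies on no $\beta$-cycle.
Suppose that it does, between the nodes $a_i$ and $a_j$, with $i<j$.
The rest of the $\beta$-cycle is a walk from $a_i$ to $a_j$.
This walk has at least one inner node, its inner nodes are outside $e$, and none of its edges contains both $a_i$ and $a_j$.

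After the edges of the path are deleted from $\Gamma$, each node outside $e$ is connected to exactly one of $a_1$ and $a_t$.
Call it \emph{left} or \emph{right} accordingly.
A connected set that contains $a_i$ and a right node also contains $a_j$, so the first inner node of the walk is left.
By symmetry, the last inner node is right.
Hence some edge of the walk contains both a left and a right node.
This edge is connected in $\Gamma$, so it contains all of $e$, a contradiction.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Bod96} H.L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM Journal on Computing}, 25:1305--1317, 1996.

\bibitem{Bor26} E. Boros. A dynamic programming algorithm for binary polynomial optimization. arXiv:2607.08908, 2026.

\bibitem{BH02} E. Boros and P.L. Hammer. Pseudo-Boolean optimization. \emph{Discrete Applied Mathematics}, 123:155--225, 2002.

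\bibitem{BCM15} J. Brault-Baron, F. Capelli, and S. Mengel. Understanding model counting for $\beta$-acyclic CNF-formulas. In \emph{Proceedings of STACS}, 2015.

\bibitem{Cap17} F. Capelli. Understanding the complexity of \#SAT using knowledge compilation. In \emph{Proceedings of LICS}, 2017.

\bibitem{CDD} F. Capelli, A. Del Pia, and S. Di Gregorio. A knowledge compilation take on binary polynomial optimization. arXiv:2311.00149, 2024.

\bibitem{CC95} M. Conforti and G. Cornu\'ejols. Balanced $0,\pm1$-matrices, bicoloring and total dual integrality. \emph{Mathematical Programming}, 71:249--258, 1995.

\bibitem{Cra93} Y. Crama. Concave extensions for nonlinear 0--1 maximization problems. \emph{Mathematical Programming}, 61:53--60, 1993.

\bibitem{CHJ90} Y. Crama, P. Hansen, and B. Jaumard. The basic algorithm for pseudo-Boolean programming revisited. \emph{Discrete Applied Mathematics}, 29:171--185, 1990.

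\bibitem{DD23} A. Del Pia and S. Di Gregorio. On the complexity of binary polynomial optimization over acyclic hypergraphs. \emph{Algorithmica}, 85, 2023. arXiv:2007.05861.

\bibitem{DK17} A. Del Pia and A. Khajavirad. A polyhedral study of binary polynomial programs. \emph{Mathematics of Operations Research}, 42:389--410, 2017.

\bibitem{DK18} A. Del Pia and A. Khajavirad. On decomposability of multilinear sets. \emph{Mathematical Programming}, 170:387--415, 2018.

\bibitem{DKpb} A. Del Pia and A. Khajavirad. The pseudo-Boolean polytope and polynomial-size extended formulations for binary polynomial optimization. arXiv:2309.08693, 2024.

\bibitem{DKbeyond} A. Del Pia and A. Khajavirad. Beyond hypergraph acyclicity: limits of tractability for pseudo-Boolean optimization. arXiv:2410.23045, 2025.

\bibitem{Dur12} D. Duris. Some characterizations of $\gamma$ and $\beta$-acyclicity of hypergraphs. \emph{Information Processing Letters}, 112:617--620, 2012.

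\bibitem{Fag83} R. Fagin. Degrees of acyclicity for hypergraphs and relational database schemes. \emph{Journal of the ACM}, 30:514--550, 1983.

\bibitem{FJ86} M. Farber and R.E. Jamison. Convexity in graphs and hypergraphs. \emph{SIAM Journal on Algebraic and Discrete Methods}, 7:433--444, 1986.

\bibitem{JCG94} P. Jeavons, D. Cohen, and M. Gyssens. A structural decomposition for hypergraphs. \emph{Contemporary Mathematics}, 178, 1994.

\bibitem{LA21} J.-H. Lange and B. Andres. On the lifted multicut polytope for trees. In \emph{Pattern Recognition (DAGM GCPR 2020)}, pages 360--372, 2021.

\bibitem{Lan23} M. Lanzinger. Tractability beyond $\beta$-acyclicity for conjunctive queries with negation and SAT. \emph{Theoretical Computer Science}, 942, 2023.

\bibitem{MU84} D. Maier and J.D. Ullman. Connections in acyclic hypergraphs. \emph{Theoretical Computer Science}, 32:185--199, 1984.

\bibitem{Rhy70} J.M.W. Rhys. A selection problem of shared fixed costs and network flows. \emph{Management Science}, 17:200--207, 1970.

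\bibitem{Sch03} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Tar86} \'E. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Operations Research}, 34:250--256, 1986.

\end{thebibliography}

\end{document}
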